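# A Lower Bound for Lagrangian-Preserving Rounding of the Multilevel Facility Location Problem with Linear/Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LP rounding for multilevel facility location with linear or submodular penalties when the opening, connection and penalty costs $F,C,P$ are bounded separately. Let $\mu\approx3.591$ solve $\mu\ln\mu=\mu+1$. For every $\rho<\mu$ and every $K$, we construct an instance with many levels and a feasible solution of the path relaxation such that every integer solution costs more than $F+\rho C+KP$. The constant $\mu$ is exact for linear penalties and co-located clients with nested facility loads, a class that contains the example. The obstacle lies in the relaxation: for linear penalties and fixed $\varepsilon>0$, we give a polynomial-time algorithm with cost at most $F+(3+\varepsilon)C+P$ against every *integer* solution.

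**Keywords:** Multilevel facility location problem · Penalties · LP rounding · Lagrangian multiplier preserving algorithm

## 1 Introduction

Many algorithms for facility location bound each part of the objective by its own factor and then balance the factors. It is therefore useful to know which combinations of factors a relaxation can support.

In the $k$-level facility location problem ($k$-LFLP), a client set $\mathcal D$ and disjoint facility sets $\mathcal F^1,\dots,\mathcal F^k$ lie in a metric space with distances $c$. Several of them may share a location. Opening facility $i$ costs $f_i\ge0$. A *path* $p=(i_1,\dots,i_k)$ has one facility from each level. Once these are open, it can serve client $j$ at cost $c_{jp}=c_{ji_1}+\sum_{\ell<k}c_{i_\ell i_{\ell+1}}$. All clients must be served at minimum total cost.

For $k=1$, the lower bound 1.463 of Guha and Khuller [6] has recently been matched; see Hajiaghayi et al. [7] and the work cited there. For general $k$, Aardal et al. [1] obtained ratio 3 by rounding the path relaxation, and Krishnaswamy and Sviridenko [14] proved hardness 1.61. There are also bifactor results, whose two factors apply to the opening and connection costs. Jain et al. [9] gave a $(1,2)$-algorithm for $k=1$, together with the hardness curve $(\gamma,1+2e^{-\gamma})$. The path reduction of Ageev et al. [2] turns this algorithm into a $(1,6)$-algorithm for all $k$. Wu and Xu [17] rounded the path relaxation with factors $\big(\frac{\ln(1/\beta)}{1-\beta},1+\frac2{1-\beta}\big)$ for any $\beta\in(0,1)$.

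In the $k$-LFLP with penalties, a set $S$ of clients may be rejected at cost $h(S)$. Here $h$ is monotone submodular or, as a special case, linear: $h(S)=\sum_{j\in S}q_j$. For linear penalties, Byrka et al. [3] used an LP of size exponential in $k$ to get ratios that tend to 3 as $k$ grows. Li, Xu, Du and Wu [15] used the path relaxation to get ratio 3 for linear penalties and 3.314 for submodular penalties. Their submodular algorithm rejects clients by a threshold, applies the rounding of [17] to the rest, and balances three factors.

We ask how far these factors can be improved. Write $F(X),C(X),P(X)$ for the opening, connection and penalty costs of an integer or fractional solution $X$. A *$(\gamma,\rho,K)$-rounding* of $X$ is an integer solution of cost at most
$$\gamma F(X)+\rho\,C(X)+K\,P(X).$$
Guarantees with $\gamma=K=1$ are called Lagrangian multiplier preserving. For $k=1$ and linear penalties, the primal-dual algorithm of Charikar et al. [4] shows that every fractional solution has a $(1,3,1)$-rounding. Since ratio 3 holds for all $k$, one may hope that this does too, at least with a larger penalty factor.

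Our main result rules this out. Let $\mu=3.591\ldots$ be the root of $\mu\ln\mu=\mu+1$.

- In Sect. 2 we show that for all $\rho<\mu$ and all $K$, there are $\gamma>1$ and a feasible fractional solution with no $(\gamma,\rho,K)$-rounding. The metric is the real line, all clients are at one point, and the penalties are linear. Both $\gamma$ and $k$ depend on $\rho$ and $K$.
- In Sect. 3 we show that for co-located clients and linear penalties, a $(1,4.143,1)$-rounding always exists. A $(1,\mu,1)$-rounding exists if the clients' facility loads are also nested, as they are in our example.
- In Sect. 4 we attain $(1,3+\varepsilon,1)$ against every integer solution, in polynomial time for fixed $\varepsilon>0$. This holds for linear penalties, any metric and any $k$. Measured against integer solutions, it improves both factors of [17] for every fixed $\beta$.

Thus a guarantee that is attainable in polynomial time cannot be certified by the relaxations of [15]. Our lower bound is neither a hardness result nor a bound on the ordinary integrality gap, and we do not determine the best rounding factor for arbitrary instances. The closest result of this kind that we know is due to Könemann et al. [13], who proved a lower bound of 4 for penalty-preserving algorithms based on the prize-collecting Steiner forest LP.

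## 2 Lower Bound for the Problem with Linear/Submodular Penalties

Let $\mathcal P$ be the set of paths. The path relaxation with linear penalties is
$$
\begin{aligned}
\min\ &\sum_i f_iy_i+\sum_{j\in\mathcal D}\sum_{p\in\mathcal P}c_{jp}x_{jp}+\sum_{j\in\mathcal D}q_jz_j\\
\text{s.t. }&\sum_{p}x_{jp}+z_j=1\quad\forall j,\\
&\sum_{p\ni i}x_{jp}\le y_i\quad\forall j,i,\\
&x,y,z\ge0 .
\end{aligned}\tag{1}
$$
In [15] the first constraint is an inequality, which can be made tight without increasing any cost. For submodular penalties, the last sum of the objective is replaced by the Lovász extension of $h$. That relaxation equals (1) when $h$ is linear, so our lower bound applies to both.

We call $\sum_{p\ni i}x_{jp}$ the *load* of $j$ on $i$. A solution is *nested* if the load vectors of any two clients are comparable coordinatewise.

The idea of the example is as follows. There are $T$ classes of clients. Class $t$ uses all locations except a small block, whose position changes from level to level. Keeping this block empty costs about $r^t$. Each class leaves a smaller block empty than the previous one, so the LP pays little more for all classes than for one in opening cost. A single path can save opening cost by staying inside the blocks. However, staying inside block $s$ and outside block $t>s$ makes it pay for the motion of both. This leads to the quantity $\min_{x>1}(1+x)/\ln x=\mu$.

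Fix $1\le\rho<\mu$ and $K\ge1$. Since $\ln r/(r-1)\to1$ as $r\to1$, we can choose rationals $r>1$ and $\sigma$, and an integer $T\ge2$, with
$$0<\sigma<\mu\ln r,\qquad \sigma T-1>\rho\big((r-1)T+1\big).\tag{2}$$
Let $b$ be a large even square. Asymptotic notation in this section refers to $b\to\infty$ with the other parameters fixed.

**Construction 1**

**Step 1 (locations).** Put $d_t=r^t/b^{2t}$. Place each word $v\in\{0,\dots,b-1\}^T$ at the point $\sum_{t=1}^Tv_td_t$ of the line.

**Step 2 (levels).** There are $k=b^{3T}$ levels, which together form one *0-phase*. For $t=1,\dots,T$, divide every $(t-1)$-phase into $b^2$ equal intervals called *$t$-rounds*. Divide every $t$-round into $b$ equal intervals called *$t$-phases*. Within a $(t-1)$-phase, label the $t$-phases $0,\dots,b-1$ in odd rounds and $b-1,\dots,0$ in even rounds. Let $\bar v^\ell$ be the word whose $t$-th letter is the label of the $t$-phase containing level $\ell$.

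**Step 3 (facilities).** Level $\ell$ has a facility $(\ell,v)$ at every word $v\ne\bar v^\ell$. For $0\le t\le T$, let $\chi_t(\ell,v)$ be 1 if $v$ and $\bar v^\ell$ agree in their first $t$ letters, and 0 otherwise. Set
$$f_{(\ell,v)}=\frac\sigma k\sum_{t=1}^{T-1}b^t\big(1-\chi_t(\ell,v)\big).$$

**Step 4 (clients).** Place clients $1,\dots,T$ at the origin. Client $t$ has penalty $q_t=b^{t-1/2}$ and weight $w_t$, where $w_t=r^{1-t}-r^{-t}$ for $t<T$ and $w_T=r^{1-T}$.

A weight multiplies the client's connection and penalty costs. To obtain an unweighted instance, multiply all weights and opening costs by a common denominator and replace each client by copies. The weights satisfy
$$\sum_{t>s}w_t=r^{-s}\quad(0\le s<T),\qquad \sum_{t=1}^Tw_tr^t=(r-1)T+1.\tag{3}$$

**Lemma 1.** *The instance has a nested feasible solution $X$ with*
$$F(X)=\sigma\sum_{t=1}^{T-1}(b^t-1),\qquad C(X)\le(r-1)T+1+o(1),\qquad P(X)=b^{-1/2}.$$

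*Proof.* Set every $y_i=b^{-T}$. On each level, exactly $b^T-b^{T-t}$ facilities have $\chi_t=0$. This gives $F(X)$.

Say that the step from $\ell$ to $\ell+1$ has *type* $s$ if $s$ is the least index for which these levels lie in different $s$-phases. There are fewer than $b^{3s}$ steps of type $s$. Since $b^2$ is even, the first and last subphases of any phase have label 0. Hence, at a step of type $s$, the words $\bar v^\ell$ and $\bar v^{\ell+1}$ can differ only in letter $s$, and by at most 1.

Fix a client $t$ and let $A_\ell=\{v:\chi_t(\ell,v)=0\}$. Let $a$ and $a'$ be the prefixes of length $t$ of $\bar v^\ell$ and $\bar v^{\ell+1}$. Define a bijection $A_\ell\to A_{\ell+1}$ that replaces the prefix $a'$ by $a$ and fixes all words without the prefix $a'$. At a step of type $s\le t$, it moves at most $b^{T-t}$ words, each by distance $d_s$. At other steps it is the identity.

These bijections form $b^T-b^{T-t}$ disjoint paths. Give each of them $x_{tp}=b^{-T}$, and set $z_t=b^{-t}$. The solution is feasible, and it is nested because $A_\ell$ grows with $t$. Every location is within $O(1/b)$ of the origin, so the connection cost of client $t$, before weighting, is at most
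$$O(1/b)+b^{-t}\sum_{s\le t}b^{3s}d_s=O(1/b)+\sum_{s\le t}r^sb^{s-t}=r^t+o(1).$$
Also $q_tz_t=b^{-1/2}$. Now apply (3). ∎

Consider any path $p$, with words $v^1,\dots,v^k$, opening cost $f(p)$ and connection cost $c_p$. Define
$$u_t=\frac{b^t}k\sum_{\ell=1}^k\chi_t(\ell,v^\ell).$$
Then $u_0=1$, $u_T=0$ and $0\le u_t\le b^t$. Since $f(p)=\sigma\sum_{t=1}^{T-1}(b^t-u_t)$, we have
$$f(p)=F(X)+\sigma T-\sigma\sum_{t=0}^{T-1}u_t.\tag{4}$$

**Lemma 2.** *Uniformly over all paths,* $c_p\ge(1-o(1))\sum_{t=1}^Tr^t|u_t-u_{t-1}|$.

*Proof.* Two words that first differ in letter $s$ are at distance at least
$$d_s-b\sum_{t>s}d_t\ge(1-O(1/b))\sum_{t\ge s}d_t.$$
Let $N_t$ count the levels $\ell<k$ at which $v^\ell$ and $v^{\ell+1}$ differ within their first $t$ letters. Then $c_p\ge(1-o(1))\sum_td_tN_t$. It remains to prove $N_t\ge b^{2t}|u_t-u_{t-1}|$.

Let $n=k/b^{3t}$ be the number of levels in a $t$-phase, and put
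$$\psi(\ell,v)=\sum_{m=1}^{\ell}\Big(\chi_t(m,v)-\frac1b\chi_{t-1}(m,v)\Big).$$
This depends on $v$ only through its first $t$ letters. During a $t$-round, $\chi_{t-1}(\cdot,v)$ is constant. If it is 0, every summand of the round is 0. If it is 1, then $\chi_t(\cdot,v)=1$ on exactly $n$ of the round's $bn$ levels. Every complete round therefore contributes 0, and $\psi(0,v)=\psi(k,v)=0$.

If $\ell$ is the $m$-th level of its round, the same observation gives $\psi(\ell,v)\in[-m/b,\ n-m/b]$ for all $v$. Thus $|\psi(\ell,v)-\psi(\ell,v')|\le n$ for all $v,v'$. Summation by parts yields
$$\frac k{b^t}(u_t-u_{t-1})=\sum_{\ell=1}^k\big(\psi(\ell,v^\ell)-\psi(\ell-1,v^\ell)\big)=\sum_{\ell=1}^{k-1}\big(\psi(\ell,v^\ell)-\psi(\ell,v^{\ell+1})\big).$$
The last sum has at most $N_t$ nonzero terms, each of absolute value at most $n$. Hence $|u_t-u_{t-1}|\le N_t/b^{2t}$. ∎

**Lemma 3.** *If $a_0,\dots,a_{n-1}\ge0$ and $a_{-1}=a_n=0$, then*
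$$\sum_{t=0}^nr^t|a_t-a_{t-1}|\ge(\mu\ln r)\sum_{t=0}^{n-1}a_t .$$

*Proof.* Each side is the integral over $\theta>0$ of its value on the indicator sequence of $\{t:a_t>\theta\}$. So it suffices to treat 0–1 sequences. A maximal run of $m$ ones starting at index $i$ contributes $r^i+r^{i+m}\ge1+r^m$ to the left side, and $\mu\ln r^m$ to the right side. The convex function $1+x-\mu\ln x$ attains its minimum at $x=\mu$, where it equals 0. ∎

**Theorem 4.** *For all $1\le\rho<\mu$ and $K\ge1$, there are $\gamma>1$, an instance on the line with co-located clients and linear penalties, and a nested feasible solution of (1) that has no $(\gamma,\rho,K)$-rounding.*

*Proof.* Take Construction 1 and the solution $X$ of Lemma 1. We claim that for large $b$ the integer optimum satisfies
$$\mathrm{OPT}\ge F(X)+\sigma T-1.\tag{5}$$
A solution that rejects client $T$ costs at least $w_Tb^{T-1/2}$. This exceeds the bound in (5), because $F(X)=O(b^{T-1})$.

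Otherwise, since the clients are co-located, we may assume that an optimal solution opens a single path $p$. Since $q_t$ increases with $t$, we may also assume that it rejects exactly the clients $1,\dots,s$, where $0\le s<T$. By (3), its connection cost is $C=r^{-s}c_p$. Let $P$ be its penalty cost.

Put $\kappa=\sigma/(\mu\ln r)<1$. For large $b$, Lemma 2 gives
$$C\ge\kappa\sum_{t=1}^Tr^{t-s}|u_t-u_{t-1}|.$$
Lemma 3, applied to $u_s,\dots,u_{T-1}$, gives
$$\kappa\Big(u_s+\sum_{t=s+1}^Tr^{t-s}|u_t-u_{t-1}|\Big)\ge\sigma\sum_{t=s}^{T-1}u_t .$$
If $s=0$, then $u_s=1$, and these inequalities imply $C+1\ge\sigma\sum_{t=0}^{T-1}u_t$.

If $s\ge1$, we use $u_s\le|u_s-u_{s-1}|+u_{s-1}$ and obtain $C+u_{s-1}\ge\sigma\sum_{t\ge s}u_t$. Moreover, for large $b$,
$$P\ge w_sb^{s-1/2}\ge u_{s-1}+\sigma\sum_{t<s}u_t,$$
because the right side is $O(b^{s-1})$.

In both cases $C+P\ge\sigma\sum_{t=0}^{T-1}u_t-1$. Adding (4) proves (5).

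By (2) and Lemma 1, $\sigma T-1>\rho\,C(X)+KP(X)$ for large $b$. So $\mathrm{OPT}>\gamma F(X)+\rho\,C(X)+KP(X)$ holds for $\gamma=1$, and hence for some $\gamma>1$. ∎

The solution $X$ is feasible but need not be optimal. The same is true of the solution to which [15] applies its rounding subroutine. The next statement refers to the optimum itself, so it also limits primal-dual algorithms based on (1).

**Corollary 5.** *For every $1\le\rho<\mu$, there is an instance in which every integer solution satisfies $\rho F+C+\rho P>\rho\cdot\mathrm{LP}$, where $\mathrm{LP}$ is the optimal value of (1).*

*Proof.* Apply Theorem 4 with $K=1$, and divide all opening costs and penalties by $\rho$. In the new instance, every integer solution has $\rho F+C+\rho P>\rho\,(F(X)+C(X)+P(X))\ge\rho\cdot\mathrm{LP}$. ∎

## 3 Rounding for the Problem with Co-located Clients

In this section the penalties are linear and all clients are at one point, so $c_{jp}=c_p$. A *flow* is a nonnegative vector $g$ indexed by $\mathcal P$. It has value $|g|=\sum_pg_p$, loads $g(i)=\sum_{p\ni i}g_p$, and cost $c(g)=\sum_pc_pg_p$. Each client $j$ has a flow $x_j$ in a solution of (1).

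Our plan is to build one increasing sequence of flows that approximates all the $x_j$. We use randomly shifted geometric budgets, as Goemans and Kleinberg [5] did for minimum latency, where $\mu$ also appears. Lin et al. [16] developed this method for incremental problems. The extension step adapts the augmenting-path argument of online metric matching [11, 12].

**Lemma 6.** *For flows $g,x$ with $|g|\le|x|$, there is a flow $R(x,g)$ with value $|x|-|g|$, loads at most $(x(i)-g(i))^+$, and cost at most $c(x)+c(g)$.*

*Proof.* Form the layered network whose source is the client point. Represent each facility by an arc of length 0, and join level $k$ to a sink by arcs of length 0. Regard $x-g$ as an arc flow and reverse its negative arcs. It decomposes into cycles and simple source–sink routes. The routes have total value $|x|-|g|$ and total weighted length at most $c(x)+c(g)$.

The facility arcs of each level form a cut. A route first crosses each of these cuts in the forward direction, and the first crossings occur in the order of the levels. Replace each route by the path formed by these $k$ facilities. By the triangle inequality, the length does not increase. The forward flow through facility $i$ is at most $(x(i)-g(i))^+$. ∎

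**Algorithm 1** (with parameter $\Lambda>2$)

**Step 1.** Choose $\xi\in[0,1)$ uniformly and put $\theta_n=\Lambda^{n+\xi}$. Choose an integer $n_0$ such that $\theta_{n_0}$ is below every positive $c(x_j)$.

**Step 2.** For $n\ge n_0$, let $x^n$ have maximum value among the zero flow and the flows $x_j$ with $c(x_j)\le\theta_n$.

**Step 3.** Set $g^{n_0}=x^{n_0}$ and $g^n=g^{n-1}+R(x^n,g^{n-1})$. If the solution is nested, add $R(x^n,x^{n-1})$ instead. Let $g$ be the eventual value of this sequence.

**Step 4.** Open at most one path, choosing $p$ with probability $g_p$. For each client $j$, let $n(j)$ be the least $n\ge n_0$ with $c(x_j)\le\theta_n$. If $p$ was opened, connect $j$ to it with probability $g^{n(j)}_p/g_p$. Reject all unconnected clients.

**Theorem 7.** *For co-located clients and linear penalties, every feasible solution of (1) has a $(1,4.143,1)$-rounding. Every nested one has a $(1,\mu,1)$-rounding, and here $\mu$ is best possible.*

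*Proof.* We have $|g^n|=|x^n|\le1$. In the general case, Lemma 6 gives $g^n(i)\le\max\{g^{n-1}(i),x^n(i)\}\le y_i$ by induction. In the nested case $x^n(i)\ge x^{n-1}(i)$ for all $i$. Since the loads on each level sum to the value, the added flow has loads exactly $x^n(i)-x^{n-1}(i)$. So $g^n(i)=x^n(i)\le y_i$.

Thus facility $i$ opens with probability at most $y_i$. Client $j$ is rejected with probability $1-|g^{n(j)}|\le z_j$. Given $\xi$, its expected connection cost is $c(g^{n(j)})$, which is 0 if $c(x_j)=0$. If $c(x_j)>0$, then
$$\mathbb E\,\theta_{n(j)}=\frac{\Lambda-1}{\ln\Lambda}\,c(x_j).$$

In the general case $c(g^n)\le2c(g^{n-1})+\theta_n$, so $c(g^n)\le\frac\Lambda{\Lambda-2}\theta_n$. Taking $\Lambda=5$ gives the factor $20/(3\ln5)<4.143$.

In the nested case $c(g^n)\le c(g^{n-1})+\theta_n+\theta_{n-1}$, so $c(g^n)\le\frac{\Lambda+1}{\Lambda-1}\theta_n$. Taking $\Lambda=\mu$ gives the factor $(\mu+1)/\ln\mu=\mu$.

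Some outcome costs no more than the expectation. Theorem 4 shows that $\mu$ cannot be lowered. ∎

## 4 Bypassing the Relaxation for the Problem with Linear Penalties

We now allow any metric and any client positions. The penalties are linear and may be infinite.

Our algorithm starts from the path reduction of [2], which serves all clients of a tree through the tree's shortest path. We then run the dual ascent of Jain and Vazirani [10], stopped at the penalties as in [4]. Each of these steps can triple a connection cost. To avoid losing twice, we replace single paths by *hubs*, to which a client's own short path can be added for a small fraction of the hub's cost. A random sample of these extra paths then serves the indirectly connected clients.

Fix a rational $\varepsilon\in(0,1]$ and put
$$\lambda=3+\varepsilon,\qquad\delta=\frac{\varepsilon^2}{108},\qquad\nu=\frac2{\varepsilon\delta},\qquad\eta=\frac\delta\nu .$$
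Regard the clients as level 0. A *segment* is a sequence of points on consecutive levels, and its *price* is the total opening cost of its facilities. We need the usual rounding scheme for restricted shortest paths (cf. [8]).

**Lemma 8.** *For any two ends, one can compute in polynomial time a list of segments with the following property. Every segment between these ends can be replaced by a listed one with no greater price and at most $1+\varepsilon$ times the length.*

*Proof.* Try every value $D$ for the longest edge of the segment, and delete longer edges. If $D>0$, round the lengths down to multiples of $\varepsilon D/k$. For each of the $O(k^2/\varepsilon)$ rounded total lengths, find a cheapest segment by dynamic programming. The rounding error is at most $\varepsilon D$. ∎

A *hub* is a triple $H=(Q,\omega,B)$ of the following form.

- $Q$ is the set of facilities on at most $4/\eta+1$ listed segments.
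- $\omega\in\mathcal F^k$, and $Q$ contains a path ending at $\omega$.
- $B=2^af_i$ for some facility $i$ and some integer $a\ge0$ with $2^a\le\sum_\ell|\mathcal F^\ell|$.

For fixed $\varepsilon$ there are polynomially many hubs. Put $f_H=\max\{f(Q),B\}$. Let $L_H$ be the minimum of $c_{jp}$ over all clients $j$ and all paths $p\subseteq Q$ ending at $\omega$. Let $p_H$ be a path attaining it.

For each client $j$, apply Lemma 8 to the ends $j,\omega$ with the opening costs in $Q$ set to 0. Let $p_{jH}$ be the shortest path for $j$ among $p_H$ and the listed paths of price at most $\eta B$. Put $c_{jH}=\max\{L_H,c_{jp_{jH}}\}$. Once $Q$ is open, opening $p_{jH}$ costs at most $\eta f_H$. Since $c_{j\omega}\le c_{jH}$, the triangle inequality gives
$$c_{jj'}\le c_{jH}+c_{j'H},\qquad c_{jH}\le c_{jp_H}\le c_{jH}+2L_H\le3c_{jH}.\tag{6}$$

**Lemma 9.** *For every integer solution $X$, the served clients can be partitioned into groups $G$ with hubs $H(G)$ such that*
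$$\sum_Gf_{H(G)}\le F(X),\qquad\sum_G\sum_{j\in G}c_{jH(G)}\le(1+\varepsilon)^2C(X).$$

*Proof.* Let every used facility below level $k$ send all its clients to one successor on a shortest open continuation. No cost increases, and the routes now form disjoint trees rooted on level $k$. Consider one tree, with root $\omega$, client set $G$ and opening cost $\phi$. Let $l_j$ be the route length of $j\in G$, and let $j_0$ minimize it. Using the most expensive facility of the tree, choose an allowed $B$ with $\phi/2\le B\le\phi$.

Process the facilities by increasing level. Mark $i$ if some upward chain of still unmarked facilities ends at $i$ and has price greater than $\eta B$. The chains that cause marks are disjoint, so there are at most $2/\eta$ marks.

Take the union of the routes to $\omega$ from $j_0$ and from the marked facilities. Its *key points* are $j_0$, $\omega$, the marked facilities and its branching points. They cut it into at most $4/\eta+1$ segments with disjoint interiors. Replace each segment using Lemma 8, and let $Q$ be the resulting set of facilities. The ends are unchanged, so $f(Q)\le\phi$. Thus $H=(Q,\omega,B)$ is a hub with $f_H\le\phi$ and $L_H\le(1+\varepsilon)l_{j_0}$.

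A client $j\in G$ can follow its old route to the first key facility and then follow the new segments. This path has length at most $(1+\varepsilon)l_j$. Its facilities outside $Q$ lie on an unmarked chain, so they cost at most $\eta B$. By Lemma 8, $c_{jH}\le(1+\varepsilon)^2l_j$. ∎

**Algorithm 2**

**Step 1.** Raise variables $\alpha_j$ from 0 at unit speed, and put $\beta_{jH}=(\alpha_j-c_{jH})^+$. Hub $H$ becomes *tight* at the first time $t_H$ at which $\lambda\sum_j\beta_{jH}=f_H$. Freeze $\alpha_j$ as soon as $\lambda\alpha_j=q_j$, or $\alpha_j\ge c_{jH}$ for some tight hub $H$. In the latter case, one such $H$ is the *witness* of $j$. Continue until all clients are frozen. Client $j$ *contributes* to $H$ if $\beta_{jH}>0$.

**Step 2.** Call a tight hub $H$ *short* if $\beta_{jH}>8L_H/\varepsilon$ for some $j$, and *long* otherwise. List the short hubs first, and then the long hubs by nondecreasing $f_H$.

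**Step 3.** Initially no client is *claimed*. Scan the list. For the current hub $H$, let $A_H$ be the set of its contributors that are already claimed.

- **Step 3.1.** If a member of $A_H$ was claimed by a short hub, skip $H$.
- **Step 3.2.** Otherwise, if $\lambda\sum_{j\in A_H}\beta_{jH}>\delta f_H$, skip $H$.
- **Step 3.3.** Otherwise, *select* $H$: open its set $Q$, and let $H$ claim its remaining contributors.

**Step 4.** For each client $j$ claimed by a long hub $H$, open $p_{jH}$ independently with probability $\min\{1,\nu\lambda\alpha_j/f_H\}$.

**Step 5.** Give each client the cheaper of rejection and its best open path.

The freezing rule ensures that
$$\lambda\alpha_j\le q_j\quad\forall j,\qquad\lambda\sum_j\beta_{jH}\le f_H\quad\forall H,\tag{7}$$
with equality in the second inequality for tight hubs. It also gives $\alpha_j\le\max\{t_H,c_{jH}\}$ for every client $j$ and tight hub $H$. In particular, contributors to a tight hub $H$ have $\alpha_j\le t_H$. If $H$ is the witness of $j$, then $\alpha_j\ge\max\{t_H,c_{jH}\}$.

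**Lemma 10.** *If a short hub $H'$ and a tight hub $H$ have a common contributor, then $L_{H'}\le\varepsilon t_H/2$.*

*Proof.* Let $j'$ be a common contributor. Then $c_{j'H'},c_{j'H}<\alpha_{j'}\le t_H$. For every client $j$, (6) gives
$$c_{jH}\le c_{jp_H}\le c_{jj'}+c_{j'p_H}\le c_{jH'}+c_{j'H'}+3c_{j'H}\le c_{jH'}+4t_H.$$
Hence $\alpha_j\le c_{jH'}+4t_H$, that is, $\beta_{jH'}\le4t_H$. Since $H'$ is short, $8L_{H'}/\varepsilon<4t_H$. ∎

**Theorem 11.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm for the $k$-LFLP with linear penalties, with $k$ part of the input, whose cost is at most $F(X)+(3+\varepsilon)C(X)+P(X)$ for every integer solution $X$.*

*Proof.* We distribute the cost of Algorithm 2 among the clients so that the expected charge of $j$ is at most $\lambda\alpha_j$. Each client pays its own connection or penalty cost. The claimed clients also pay all opening costs.

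*Clients claimed by a short hub $H$.* Only short hubs precede $H$, so $A_H=\emptyset$. The charges $\lambda\beta_{jH}$ therefore pay for $f_H$. By (6), the total charge of $j$ is at most $\lambda\beta_{jH}+3c_{jH}\le\lambda\alpha_j$.

*Clients claimed by a long hub $H$.* By Step 3.2, the amounts $\lambda\beta_{jH}$ of these clients sum to at least $(1-\delta)f_H$. So the charges $(1+2\delta)\lambda\beta_{jH}$ pay for $f_H$. The path of $j$ in Step 4 costs at most $\nu\eta\lambda\alpha_j=\delta\lambda\alpha_j$ in expectation. Since $H$ is long,
$$\alpha_j=c_{jH}+\beta_{jH}\le c_{jH}+8L_H/\varepsilon\le9c_{jH}/\varepsilon.$$
Using $\lambda\le4$, the expected charge of $j$ is at most
$$\lambda\beta_{jH}+3\delta\lambda\alpha_j+3c_{jH}\le\lambda\beta_{jH}+(3+\varepsilon)c_{jH}=\lambda\alpha_j .$$

*Unclaimed clients.* If $j$ has no witness, it pays at most $q_j=\lambda\alpha_j$. If its witness $H$ was selected, it pays at most $3c_{jH}\le3\alpha_j$.

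Suppose that its witness $H$ was skipped. Take any $j'\in A_H$, and let $H'$ be the hub that claimed $j'$. Both $c_{j'H}$ and $c_{j'H'}$ are at most $\alpha_{j'}\le t_H\le\alpha_j$. By (6), $c_{jj'}+c_{j'H'}\le3\alpha_j$. Therefore $j$ can use $p_{j'H'}$, if it is open, at cost at most $3\alpha_j$. It can always use $p_{H'}$, at cost at most
$$3\alpha_j+2L_{H'}\le5\alpha_j.$$

If $H$ was skipped in Step 3.1, we can choose $H'$ short. Lemma 10 then gives $3\alpha_j+2L_{H'}\le\lambda\alpha_j$.

If $H$ was skipped in Step 3.2, every such $H'$ is long and precedes $H$, so $f_{H'}\le f_H$. Either some member of $A_H$ opens its path with probability 1 in Step 4, or their probabilities sum to at least
$$\frac{\nu\lambda}{f_H}\sum_{j'\in A_H}\alpha_{j'}\ge\frac{\nu\lambda}{f_H}\sum_{j'\in A_H}\beta_{j'H}>\nu\delta=\frac2\varepsilon .$$
So the probability that none of them opens its path is at most $e^{-2/\varepsilon}\le\varepsilon/2$. The expected cost of $j$ is at most $3\alpha_j+2\alpha_j\cdot\varepsilon/2=\lambda\alpha_j$.

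The expected total cost is thus at most $\lambda\sum_j\alpha_j$. By (7) and Lemma 9,
$$\lambda\sum_j\alpha_j\le P(X)+\sum_G\Big(f_{H(G)}+\lambda\sum_{j\in G}c_{jH(G)}\Big)\le F(X)+(3+\varepsilon)(1+\varepsilon)^2C(X)+P(X).$$
The connection factor is at most $3+13\varepsilon$, so it suffices to run the algorithm with $\varepsilon/13$ in place of $\varepsilon$.

Finally, only Step 4 is random. Our cost bound depends on it through a term $\eta f_H$ for each sampled path, and a term $2\alpha_j$ for each client of the last case whose set $A_H$ has no sampled member. The conditional expectations of these terms are explicit products of probabilities. Fixing the choices one at a time therefore gives a deterministic algorithm with the same bound. ∎
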